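# Learning Linear Threshold Functions When Irrelevant Attributes Depend on the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning of threshold functions under random classification noise of rate $\nu$, when up to $r$ irrelevant attributes of each instance can be reset after the noisy outcome is known. For every constant $r$ and $\epsilon>0$, we give a polynomial-time algorithm that reaches error $\nu+\epsilon$ on threshold functions with bounded weights. The algorithm uses linear multiplicative updates, and the exponent of its running time does not depend on the number of relevant attributes. Assuming that noisy XOR is hard, we show that neither $r$ nor $\epsilon$ can be freed. If $r=1$, the exponent must grow as $\epsilon$ shrinks, even for disjunctions. If $r$ tends to infinity, however slowly, no polynomial-time algorithm has a constant advantage over random guessing.

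## 1. Introduction

Linear learning algorithms tolerate two common defects in data. Multiplicative updates pay only logarithmically for irrelevant attributes, however their values are chosen (Littlestone, 1988). Threshold functions can also be learned efficiently when each outcome is flipped with probability $\nu$ (Bylander, 1994; Blum et al., 1998). The second guarantee requires the flip to be independent of all attributes, including the irrelevant ones. We ask what remains possible when it is independent only of the relevant ones.

The question comes from Section 6.2 of Bylander (2011), which tests multiplicative updates on noisy majority functions. On each trial, one irrelevant attribute out of about a thousand is overwritten with the noisy outcome. This doubled or tripled the extra loss of every algorithm tested. Attributes that depend on the recorded outcome are known in practice as leakage (Kaufman et al., 2012). They also underlie the Colored MNIST benchmark (Arjovsky et al., 2019).

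Existing guarantees do not settle the question.

- Hinge loss bounds allow leaks, but they match the noise rate only when all margins are nearly equal, as they are in that experiment. For a majority of $k$ attributes, one noisy trial can have hinge loss about $k$.
- Algorithms for Massart noise need the noise rate to stay below $1/2$ given the whole instance. One leaked attribute can violate this.
- Randomized weighted majority over all targets reaches error $\nu+\epsilon$ regardless of leaks (Littlestone & Warmuth, 1994), but it takes exponential time.

Let $r$ be the number of attributes that can be reset per trial. For targets of the form "at least $j$ of these $k$ literals" over $n$ attributes, we obtain three regimes.

| Leaks per trial | Complexity |
|---|---|
| $r=0$ | Error $\nu+\epsilon$ takes time $\mathrm{poly}(n,1/\epsilon)$ (known). |
| constant $r\ge1$ | Error $\nu+\epsilon$ takes time $\mathrm{poly}(n)$ for each $\epsilon$ (Theorem 1), but not $\mathrm{poly}(n,1/\epsilon)$ (Theorem 2). |
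| $r\to\infty$ | Even error $1/2-\epsilon$ takes superpolynomial time (Theorem 3). |

The algorithm is unconditional and allows an adaptive adversary. The lower bounds assume that noisy XOR is hard, and they apply whatever hypotheses the learner uses. We know of no earlier analysis of this model.

We build on several earlier ideas. The linear multiplicative update was studied by Cesa-Bianchi et al. (2007), and we use the unnormalized form and analysis of Bylander (2011). A loss with two slopes handles random noise (Bylander, 1994) and Massart noise (Diakonikolas et al., 2019). Dividing such a loss by the current margin appears in Chen et al. (2020), Chandrasekaran et al. (2024) and, online, Diakonikolas et al. (2024).

A leak can exploit that division. Our main step is to replace the margin by a convex upper bound that a few attributes cannot move by more than a small factor. This bound resembles the smooth sensitivity of Nissim et al. (2007). We combine it with polynomial regression (Kalai et al., 2008) and with classical approximation under exponential weights (Lubinsky, 2007; see also Koehler & Wu, 2025).

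Our lower bounds start from two devices of agnostic learning: the correlation between a disjunction and a parity (see Feldman, 2012), and the representation of XOR by a polynomial on most inputs (Daniely, 2016). What we add is a way to turn the resulting adversarial errors into exactly random noise without knowing the target. Hardness results for Massart noise concern beating the noise bound (Diakonikolas et al., 2022). Here the noise bound itself becomes hard to reach.

## 2. Preliminaries

A *target* is a function $f(\mathbf x)=\operatorname{sign}s(\mathbf x)$ on $\{0,1\}^n$, where $s(\mathbf x)=\mathbf u\cdot\mathbf x-\theta$. We require $|s|\ge1/2$ on every instance that occurs. The numbers $W,U\ge1$ satisfy
$$\max_i|u_i|\le W,\qquad |\theta|+\sum_i|u_i|\le U .$$
Attribute $i$ is *irrelevant* if $u_i=0$. A target has *unit weights* if $\mathbf u\in\{-1,0,1\}^n$. These are the "at least $j$ of $k$ literals" functions, and for them we can take $W=1$ and $U=O(k)$.

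Fix $0<\nu<1/2$ and let $\rho=1-2\nu$. Trial $t$ has four steps.

1. An adversary, who knows the target and the past, chooses $\mathbf x_t$.
2. The outcome is $y_t=\xi_tf(\mathbf x_t)$. Independently of everything so far, $\xi_t=-1$ with probability $\nu$, and $\xi_t=1$ otherwise.
3. The adversary sees $y_t$ and changes at most $r$ irrelevant attributes of $\mathbf x_t$, producing $\mathbf z_t$.
4. The algorithm sees $\mathbf z_t$, predicts a label, and receives $y_t$.

The target makes $\nu T$ mistakes in expectation over $T$ trials. An algorithm *reaches error $e$ in time $\tau$* if, for a horizon $T$ of its choice, it uses total time $\tau$ and makes at most $eT$ expected mistakes against every adversary.

Polynomials on $\{0,1\}^n$ are taken to be multilinear. Let $\partial_iQ$ be the value of $Q$ with $x_i=1$ minus its value with $x_i=0$. For a set $A$ of attributes, $\partial_A$ is the composition of the $\partial_i$ for $i\in A$. Given $0<\lambda\le1$, define the *height* of $Q$ at $\mathbf x$ as
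$$H_Q(\mathbf x)=\max_A\ \lambda^{-|A|}\,|\partial_AQ(\mathbf x)| .$$
The height is convex in $Q$, and the choice $A=\emptyset$ gives $H_Q\ge|Q|$. If $Q$ has degree $d$, only sets of size at most $d$ matter.

For the lower bounds, fix a secret assignment to $N$ Boolean variables. A *$K$-XOR sample* is a uniformly random set of $K$ literals on distinct variables, together with a label. Let $h$ be the number of true literals in the set, and let $\chi(h)$ be $1$ for odd $h$ and $-1$ for even $h$. In the *planted* case, the label is $\chi(h)$, flipped with probability $\nu$. In the *null* case, it is a fair coin.

**XOR assumption.** *There is an $\alpha>0$, depending on $\nu$, such that the following holds for all large constants $K$. No randomized algorithm that draws independent samples and runs in time $O(N^{\alpha K})$ identifies the case with probability $2/3$ for all large $N$ and all secrets.*

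Assumptions of this kind are used by Alekhnovich (2003) and Daniely (2016). They are supported by lower bounds for statistical queries (Feldman et al., 2018) and for sum-of-squares proofs (Kothari et al., 2017).

## 3. Smoothed Linear Multiplicative Update

The Smoothed Linear Multiplicative Update (SLMU) algorithm keeps two polynomials $Q$ and $G$ of degree at most $d$. Each of their coefficients is a difference $w_i^+-w_i^-$ of positive weights. Let $m$ be the total number of weights, and let $\operatorname{clip}$ denote projection onto $[-1,1]$.

**Algorithm 1 SLMU**

> **Input:** degree $d$, smoothness $\lambda$, slope $c\in[0,1]$, learning rate $\eta$
>
> Set every weight to $1/m$.
>
> **for** $t=1,\dots,T$ **do**
>
> 1. Get $\mathbf z_t$, and let $\omega_t=1/(1+H_Q(\mathbf z_t))$.
> 2. Let $\widehat y_t=\omega_t\big(Q(\mathbf z_t)+\operatorname{clip}G(\mathbf z_t)\big)$.
> 3. Predict $1$ with probability $(1+\widehat y_t)/2$, and $-1$ otherwise. Get $y_t$.
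> 4. Holding $\omega_t$ fixed, let $\mathbf g_t$ be a subgradient, at the current coefficients, of
> $$\ell_t(Q,G)=\omega_t\Big(cH_Q(\mathbf z_t)-y_tQ(\mathbf z_t)+\max\{0,1-y_tG(\mathbf z_t)\}-(1-c)\Big).$$
> 5. Update $w_i^\pm\leftarrow w_i^\pm(1\mp\eta g_{t,i})$ for all $i$.
>
> **end for**

Because $|Q|\le H_Q$, we have $|\widehat y_t|\le1$. For fixed $d$, a trial takes $O(n^d)$ arithmetic operations and comparisons.

**Theorem 1** *Let $r\ge1$, $n\ge2$ and $0<\epsilon\le1/2-\nu$. There are a degree $d=(1/\epsilon)^{O(rW/\epsilon)}$ and a constant $C$, both depending only on $r$, $W$ and $\epsilon$, such that SLMU with $\lambda=\epsilon/(8r)$, $c=\rho-7\epsilon/4$ and a suitable $\eta$ satisfies*
$$\mathbb E[\text{mistakes}]\le(\nu+\epsilon)T+C\,U^{2d}\ln(nU)$$
*for every $T$ and every adversary.*

*The bound remains true if the adversary may choose any flip probability up to $\nu$ on each trial. If the $r$ changed attributes may also be relevant ones, it remains true after adding the expected number of trials with $f(\mathbf z_t)\ne f(\mathbf x_t)$.*

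For unit weights, the bound is $(\nu+\epsilon)T+O(k^{2d}\ln n)$, with $d$ independent of $k$ and $n$. Thus SLMU reaches error $\nu+2\epsilon$ in polynomial time, and irrelevant attributes still cost only a logarithmic factor in the number of trials.

The two polynomials divide the work. The polynomial $G$ is compared with an approximation of $f$. An approximation of constant degree is accurate only near the decision boundary, and its error grows with the margin. The polynomial $Q$ is compared with a function that also grows with the margin. Because the noise is random, this function has negative expected loss, which pays for the error of the approximation.

This argument needs the noise to remain nearly random after the trials are weighted by $\omega_t$. The height provides that, since the adversary can change $\omega_t$ only by a factor $1\pm\epsilon/4$.

When $r=0$, no smoothing is needed. With $d=1$ and $|Q|$ in place of $H_Q$, the same proof gives $(\nu+\epsilon)T+O(U^2\epsilon^{-3}\ln(nU/\epsilon))$ mistakes. This is essentially the known method of dividing by the margin.

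## 4. One Leaked Attribute

The exponent in Theorem 1 depends on $\epsilon$. The next theorem shows that a single leaked attribute forces such a dependence.

**Theorem 2** *Under the XOR assumption, there is an $\alpha'>0$ such that the following holds for every sufficiently small $\epsilon>0$. No algorithm reaches error $\nu+\epsilon$ on monotone disjunctions with $r=1$ in time $O(n^{\alpha'\ln(1/\epsilon)})$. This is true even if the trials are independent and identically distributed and only noisy trials are changed.*

Without leaks, disjunctions are among the simplest functions to learn under random noise (Angluin & Laird, 1988). In the proof, instances that agree on the relevant attributes are arranged along a path. Each noisy instance moves at most one step, but the combined effect is to carry noise from one end of the path to the other.

## 5. A Growing Number of Leaked Attributes

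The exponent must also depend on $r$, and here the failure is much stronger.

**Theorem 3** *Under the XOR assumption, for every $0<\epsilon<1/2$ and every $b$ there is a constant $r$ such that no algorithm reaches error $1/2-\epsilon$ on unit-weight targets in time $O(n^b)$. This is true even if the trials are independent and identically distributed and each is changed with probability at most $\epsilon$. Consequently, if $r(n)\to\infty$, no polynomial-time algorithm reaches error $1/2-\epsilon$.*

The theorem holds for every fixed noise rate $\nu>0$, however small. A learner that was told which attributes to delete would reach error $\nu+\epsilon$ in polynomial time. Because the trials are independent, Theorems 2 and 3 also apply to batch learners whose hypotheses can be evaluated efficiently.

## 6. Conclusion

Random noise and adversarial irrelevant attributes are each tractable alone. Together, under the XOR assumption, they are tractable for unit-weight targets when the number of leaks per trial is bounded, and intractable when it tends to infinity.

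Two gaps remain. For $r=1$, the best exponent lies between $\Omega(\ln(1/\epsilon))$ and $(1/\epsilon)^{O(1/\epsilon)}$, and our upper bound is far too large for practical use. We also do not know whether the exponent must depend on the largest weight $W$.

## A. Appendix: Proofs

For odd $d$, let $\exp_d$ and $\sinh_d$ be the Taylor polynomials of degree $d$ of $\exp$ and $\sinh$. For $v,v'\ge0$,
$$\exp_d(v+v')\le e^{v'}\exp_d(v),\qquad \exp_d(v)\le1+3\sinh_d(v). \tag{1}$$
The first inequality follows from $\exp_d'\le\exp_d$. For the second, each even term $v^j/j!$ with $j\ge2$ is at most the sum of its two neighbors, since $j/v+v/(j+1)\ge1$.

### A.1. Lemmas

Lemma 4 is the analysis of the linear multiplicative update in Bylander (2011), stated for subgradients.

**Lemma 4** *Let $\mathbf v_t=\mathbf w_t^+-\mathbf w_t^-$ be the coefficient vector of SLMU on trial $t$. Suppose that $\|\mathbf g_t\|_\infty\le X$ and $\eta X\le1/2$. If $\|\mathbf v^*\|_1\le V$ and $V\ge1$, then*
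$$\sum_{t=1}^T\mathbf g_t\cdot(\mathbf v_t-\mathbf v^*)\le\frac{V\ln(mV)}{\eta}+\eta X^2VT .$$

**Proof:** Let $\mathbf w^*$ list the positive and negative parts of $\mathbf v^*$. Consider the unnormalized relative entropy
$$\Delta_t=\sum_i\Big(w_{t,i}-w_i^*+w_i^*\ln\frac{w^*_i}{w_{t,i}}\Big)\ge0 .$$
Since $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, the update gives
$$\Delta_t-\Delta_{t+1}\ge\eta\,\mathbf g_t\cdot(\mathbf v_t-\mathbf v^*)-\eta^2X^2V .$$
With $V'=\|\mathbf v^*\|_1$, we have $\Delta_1\le1-V'+V'\ln(mV')$. This expression is convex in $V'\in[0,V]$. Because $m\ge4$ and $V\ge1$, it is at most $V\ln(mV)$ at both endpoints. Summing over the trials completes the proof. ∎

Lemma 5 shows that a few attributes have little effect on the height of any polynomial.

**Lemma 5** *Let $0<\kappa\le1$ and $\lambda=\kappa/(2r)$. If $\mathbf x$ and $\mathbf z$ differ in at most $r$ attributes, then every polynomial $Q$ satisfies*
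$$H_Q(\mathbf z)\le(1+\kappa)H_Q(\mathbf x),\qquad|Q(\mathbf z)-Q(\mathbf x)|\le\kappa H_Q(\mathbf x).$$

**Proof:** Suppose that attribute $i$ is changed. If $i\in A$, then $\partial_AQ$ does not change. Otherwise it changes by $\pm\partial_{A\cup\{i\}}Q$, whose magnitude is at most $\lambda^{|A|+1}H_Q$. So one change multiplies $H_Q$ by at most $1+\lambda$ and moves $Q$ by at most $\lambda H_Q$. Apply this $r$ times, and use $(1+\lambda)^r\le e^{\kappa/2}\le1+\kappa$. ∎

Lemma 6 approximates the sign function on the whole line, with an error that is allowed to grow slowly.

**Lemma 6** *Let $0<\mu,\delta\le1$ and $L=\ln(4/\delta)$. There are an odd $d=e^{O(L/\mu)}$ and a polynomial $p$ of degree at most $d$ such that*
$$|p(s)-\operatorname{sign}s|\le\delta\exp_d(\mu|s|)\qquad\text{for all real } |s|\ge1/2 .$$

**Proof:** Define
$$F(s)=\frac2\pi\int_0^{4L}e^{-\zeta^2/(16L)}\,\frac{\sin(s\zeta)}{\zeta}\,d\zeta .$$
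With upper limit $\infty$, this expression equals $\operatorname{erf}(2\sqrt L\,s)$, which is within $e^{-L}$ of $\operatorname{sign}s$ when $|s|\ge1/2$. The omitted part is at most
$$(4L)^{-2}\int_{4L}^\infty\zeta e^{-\zeta^2/(16L)}\,d\zeta\le e^{-L}.$$
Hence $|F(s)-\operatorname{sign}s|\le\delta/2$.

Let $a=\mu/14$ and substitute $\zeta=(4a/\pi)\operatorname{artanh}\tau$. This maps the disc $|\tau|<1$ into the strip $|\operatorname{Im}\zeta|<a$. It also satisfies $|\zeta|\le2a|\tau|$ when $|\tau|\le1/2$. Expand
$$\sin(s\zeta)=\sum_{j\ge1}P_j(s)\,\tau^j .$$
Each $P_j$ is a real polynomial of degree at most $j$, because $\zeta$ vanishes at $\tau=0$. For real $s$ and $0<R\le1/2$, Cauchy's estimate gives
$$|P_j(s)|\le e^{a|s|},\qquad|P_j(s)|\le R^{-j}e^{2aR|s|}. \tag{2}$$

On the range of integration, $0\le\tau\le\pi\zeta/(4a)$, and
$$\tau\le\tau_0:=\tanh(\pi L/a)\le1-e^{-2\pi L/a}.$$
Integrating term by term gives $F=\sum_jb_jP_j$ with $0\le b_j\le(2L/a)\tau_0^{j-1}$. Let $p=\sum_{j\le d}b_jP_j$.

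Suppose first that $a|s|\le d/2$. Markov's inequality for a Poisson variable with mean $a|s|$ gives $e^{a|s|}\le2\exp_d(a|s|)$. By the first bound in (2),
$$|p(s)-F(s)|\le\frac{4L}{a}\,e^{2\pi L/a}\,\tau_0^d\,\exp_d(\mu|s|). \tag{3}$$

Suppose next that $a|s|>d/2$. The second bound in (2), with $R=d/(4a|s|)$, gives
$$\sum_{j\le d}|P_j(s)|\le2\Big(\frac{4\sqrt e\,a|s|}{d}\Big)^d\le2^{1-d}\,\frac{(\mu|s|)^d}{d!}.$$
In this case $(\mu|s|)^d/d!\ge7^d$, so
$$|p(s)|+1\le\Big(\frac{4L}{a}2^{-d}+7^{-d}\Big)\exp_d(\mu|s|). \tag{4}$$

Some odd $d=e^{O(L/a)}$ makes the factors multiplying $\exp_d(\mu|s|)$ in (3) and (4) at most $\delta/2$. The lemma follows in both cases. ∎

Lemma 7 provides the pair of polynomials with which SLMU is compared.

**Lemma 7** *Let $0<\kappa\le1/2$. There are polynomials $Q^*$ and $G^*$ of degree at most $d=(1/\kappa)^{O(W/\lambda)}$ with the following properties at every instance where $|s|\ge1/2$:*

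*(a) $Q^*$ has the sign of $f$;*

*(b) $H_{Q^*}\le|Q^*|+\kappa$;*

*(c) $|G^*-f|\le\kappa(1+|Q^*|)$.*

*The absolute values of their coefficients sum to at most $C_0U^d$, where $C_0\ge1$ depends only on $\kappa$, $\lambda$ and $W$.*

**Proof:** Apply Lemma 6 with $\mu=\lambda/(6W)$ and $\delta=\kappa^2/3$. Let
$$Q^*(\mathbf x)=\kappa\sinh_d(\mu s(\mathbf x)),\qquad G^*(\mathbf x)=p(s(\mathbf x)),$$
made multilinear by the rule $x_i^2=x_i$. The coefficients of $s(\mathbf x)^j$ have absolute sum at most $U^j$, which gives the bound on the coefficients. Property (a) is immediate. By (1),
$$|G^*-f|\le\delta\big(1+3|\sinh_d(\mu s)|\big)\le\kappa(1+|Q^*|),$$
which is (c).

For (b), let $|A|=j\ge1$. The difference $\partial_AQ^*(\mathbf x)$ equals $\kappa\prod_{i\in A}(\mu u_i)$ times an average of the $j$th derivative of $\sinh_d$. That average is over points within $j\mu W=j\lambda/6$ of $\mu s(\mathbf x)$. Every derivative of $\sinh_d$ at $v$ has magnitude at most $\exp_d(|v|)$. So (1) gives
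$$|\partial_AQ^*|\le\kappa\Big(\frac\lambda6e^{\lambda/6}\Big)^j\exp_d(\mu|s|)\le\Big(\frac\lambda3\Big)^j\big(\kappa+3|Q^*|\big).$$
Dividing by $\lambda^j$ proves (b). ∎

Lemma 8 is the step common to both lower bounds.

**Lemma 8** *Suppose that a procedure, without knowing the secret, turns $K$-XOR samples into independent and identically distributed trials on $n=O(N^D)$ attributes, in time $O(n^2)$ per trial. Suppose also that:*

*(a) in the planted case, the trials have the distribution produced by some allowed target and adversary;*

*(b) in the null case, every predictor errs with probability at least $e+\gamma$, for a constant $\gamma>0$.*

*Then an algorithm that reaches error $e$ in time $O(n^b)$ can be used to distinguish the two cases in time $O(N^{D(b+2)})$.*

**Proof:** Run the algorithm on the generated trials, and answer "null" if it exceeds its time bound. Its fraction of mistakes lies in $[0,1]$. In the planted case, the mean of this fraction is at most $e$. In the null case, each trial is independent of the past, so the mean is at least $e+\gamma$. Averaging $O(1/\gamma^2)$ independent runs identifies the case with probability $2/3$. ∎

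### A.2. Proof of Theorem 1: SLMU Bound

We prove the most general form of the theorem. Let $\kappa=\epsilon/4$, so that $\lambda=\kappa/(2r)$ and $c=\rho-7\kappa$. Since $\rho\ge2\epsilon$, we have $c\ge0$, and so $\ell_t$ is convex. Take $d$, $Q^*$, $G^*$ and $V=C_0U^d$ from Lemma 7. Let $Q_t$ and $G_t$ be the algorithm's polynomials on trial $t$.

*The algorithm's loss.* We have $\omega_tH_{Q_t}(\mathbf z_t)=1-\omega_t$ and $\max\{0,1-yG\}\ge1-y\operatorname{clip}G$. Substituting these into $\ell_t$ gives
$$\ell_t(Q_t,G_t)\ge c-y_t\widehat y_t . \tag{5}$$

*The comparison loss.* Condition on the past and on $\mathbf x_t$. Then the numbers
$$q=|Q^*(\mathbf x_t)|,\qquad\omega=\frac1{1+H_{Q_t}(\mathbf x_t)}$$
are fixed, and $\mathbb E\,\xi_t\ge\rho$. Let $I_t$ be the indicator of $f(\mathbf z_t)\ne f(\mathbf x_t)$.

Lemma 7 gives $y_tQ^*(\mathbf x_t)=\xi_tq$ and $H_{Q^*}(\mathbf x_t)\le q+\kappa\le1+q$. Whichever $\mathbf z_t$ the adversary chooses, Lemmas 5 and 7 now give
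$$\begin{aligned}
cH_{Q^*}(\mathbf z_t)&\le cq+2\kappa(1+q),\\
-y_tQ^*(\mathbf z_t)&\le-\xi_tq+\kappa(1+q),\\
\max\{0,1-y_tG^*(\mathbf z_t)\}&\le1-y_tf(\mathbf z_t)+\kappa\big(1+|Q^*(\mathbf z_t)|\big)\\
&\le1-\xi_t+2I_t+2\kappa(1+q).
\end{aligned}$$
Adding these bounds and using $\omega_t\le1$,
$$\ell_t(Q^*,G^*)\le\omega_t(c+5\kappa-\xi_t)(1+q)+2I_t .$$

Lemma 5, applied to $Q_t$ in both directions, gives $|\omega_t-\omega|\le\kappa\omega$. Also $|c+5\kappa-\xi_t|\le2$. Since $c+7\kappa=\rho$, it follows that
$$\ell_t(Q^*,G^*)\le\omega(\rho-\xi_t)(1+q)+2I_t .$$
The first term has nonpositive conditional expectation. Therefore
$$\mathbb E\,\ell_t(Q^*,G^*)\le2\,\mathbb E I_t . \tag{6}$$

*Summing over the trials.* The difference $\partial_A$ of a monomial takes values in $\{0,1\}$, so $\|\mathbf g_t\|_\infty\le X:=2\lambda^{-d}$. Choose $\eta=\kappa/(X^2V)$. By convexity and Lemma 4,
$$\sum_{t=1}^T\big(\ell_t(Q_t,G_t)-\ell_t(Q^*,G^*)\big)\le\kappa T+\frac{X^2V^2\ln(mV)}{\kappa}. \tag{7}$$

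The probability of a mistake on trial $t$ is
$$\frac{1-y_t\widehat y_t}{2}=\nu+\frac{7\kappa}{2}+\frac{c-y_t\widehat y_t}{2}.$$
Combining this with (5), (6) and (7) gives
$$\mathbb E[\text{mistakes}]\le(\nu+4\kappa)T+\sum_{t=1}^T\mathbb EI_t+\frac{X^2V^2\ln(mV)}{2\kappa}.$$
Since $m\le4(n+1)^d$, the last term is at most $CU^{2d}\ln(nU)$. If only irrelevant attributes are changed, every $I_t$ is zero. ∎

For the remark about $r=0$, take $Q^*=2s/\kappa$ and $G^*=0$. These satisfy properties (a)–(c) of Lemma 7 with $|Q|$ in place of $H_Q$. Lemma 5 is not needed, and the proof applies with $X=2$ and $V=2U/\kappa$.

### A.3. Proof of Theorem 2: One Leaked Attribute

Use one attribute for each literal, so that $n=2N$ and an instance is a set of literals. The target is the disjunction of the attributes of the true literals. The false literals are irrelevant.

*The trials.* There are $K+1$ types of trial. Type $K$ is an XOR sample. For $0\le j<K$, an instance of type $j$ uses $j+1$ distinct random variables. It contains both literals of the first variable and one random literal of each of the others. The target is positive on such an instance for every secret.

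The probability that an instance of type $j$ has $h$ true literals is
$$\pi_j(h)=\binom{j}{h-1}2^{-j}\quad(j<K),\qquad\pi_K(h)=\binom Kh2^{-K}.$$

For $1\le h\le K$, let $e_h=\rho\,\pi_K(h)$ if $h$ is even, and $e_h=0$ if $h$ is odd. A planted XOR sample has $h$ true literals and a negative label with probability $\nu\pi_K(h)+e_h$. Thus $e_h$ is the excess noise that must be cancelled.

Define $\beta_0,\dots,\beta_{K-1}$ by the polynomial identity
$$\sum_{j<K}\beta_jz^j=\sum_{h=1}^Ke_h(2z-1)^{h-1}.$$
Then $\sum_j|\beta_j|\le3^K$, and setting $z=1$ gives $\sum_j\beta_j=\rho(1/2-2^{-K})$. Substituting $z=(1+v)/2$ and comparing coefficients of $v^{h-1}$ gives
$$\sum_{j<K}\beta_j\pi_j(h)=e_h . \tag{8}$$

Let $M=8\cdot6^K/(\nu\rho)$. We describe the distribution by masses, which are to be divided by their total $KM+1$. Type $K$ has mass $1$. Each type $j<K$ has mass $\nu M-\beta_j$ with label $-1$ and mass $(1-\nu)M+\beta_j$ with label $1$. Within these types, the label is independent of the instance. All masses are positive, and none depends on the secret.

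*The null case.* For $j<K$, the label $-1$ is the less likely one, because $|\beta_j|\le\rho M/2$. So even a predictor that is told the type errs on a mass of at least
$$\frac12+\sum_{j<K}(\nu M-\beta_j)=\nu(KM+1)+\rho2^{-K}.$$
Its error probability is at least $\nu+\gamma_K$, where $\gamma_K=\nu\rho^2/(9K\,12^K)$.

*The planted case.* We construct an adversary with $r=1$. Instances with $h=0$ have type $K$, and their labels already equal the target with independent noise of rate $\nu$. They need no change.

Fix $h\ge1$. The possible types are $j=h-1,\dots,K$. Given $h$, the type and the label, the set $\Gamma$ of true literals in the instance is uniform among sets of $h$ true literals. Given $\Gamma$ as well, the false literals are distributed as follows.

- In type $j<K$, there is the complement of a uniformly random member of $\Gamma$, and there are $j+1-h$ false literals on random other variables.
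- In type $K$, there are $K-h$ false literals on random other variables.

So one irrelevant change converts one of these conditional distributions into an adjacent one. Between types below $K$, add or delete a random unpaired false literal. From type $K-1$ to type $K$, delete the paired false literal.

Let $a_j^+$ and $a_j^-$ be the required masses of type $j$ with $h$ true literals and labels $1$ and $-1$. The adversary chooses $\mathbf x_t$ to have type $j$ and $h$ true literals with mass $a_j^+/(1-\nu)$. It leaves noise-free trials alone, which produces the required masses $a_j^+$.

The noisy trials supply mass $\nu a_j^+/(1-\nu)$ in type $j$. For $j<K$, this supply exceeds $a_j^-$ by $\beta_j\pi_j(h)/(1-\nu)$. For $j=K$, it falls short by $e_h/(1-\nu)$. By (8), these differences cancel. They are corrected by moving the signed mass
$$\Phi_j=\frac1{1-\nu}\sum_{i\le j}\beta_i\pi_i(h)$$
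of noisy trials from type $j$ to type $j+1$, for each $h-1\le j<K$.

It remains to check that no trial has to move twice. By (8), $\Phi_{K-1}\ge0$, so nothing leaves type $K$. Each $|\Phi_j|\le2\cdot3^K$, so at most $4\cdot3^K$ leaves any other type. The supply in such a type is at least $\nu2^{-K}M/2\ge4\cdot3^K$. Hence each type can send out the required mass from its own supply. The adversary chooses which noisy trials to move independently of the instance, given $h$ and $j$. This produces exactly the required distribution.

*Conclusion.* Choose the largest $K$ with $\gamma_K\ge2\epsilon$, so that $K=\Theta(\ln(1/\epsilon))$. By Lemma 8, an algorithm that reaches error $\nu+\epsilon$ in time $O(n^b)$ gives a distinguisher with running time $O(N^{b+2})$. The XOR assumption forces $b+2>\alpha K$. ∎

### A.4. Proof of Theorem 3: A Growing Number of Leaked Attributes

*The target.* Let $\delta=\nu\epsilon$, and let $J$ be the set of integers $h$ with
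$$|h-K/2|\le\sqrt{(K/2)\ln(2/\delta)} .$$
By Hoeffding's inequality, an XOR sample has $h\notin J$ with probability at most $\delta$. Let
$$P(h)=\pm\prod_{i:\ i,\,i+1\in J}(2h-2i-1),$$
with the sign chosen so that $\operatorname{sign}P=\chi$ on $J$. This polynomial has degree $D=O(\sqrt{K\ln(2/\delta)})$ and takes odd values on the integers. Newton's formula gives $P(h)=\sum_{j=0}^Dp_j\binom hj$ with integers $p_j$.

For each $1\le j\le D$ and each set of $j$ literals, create $|p_j|$ attributes. A set of literals is encoded by turning on the attributes of all its subsets. Then $n=\Theta(N^D)$. A set of at most $2K$ literals turns on at most
$$r=\sum_{j=1}^D|p_j|\binom{2K}{j}$$
attributes, and this number does not depend on $N$.

Give an attribute weight $\operatorname{sign}p_j$ if all $j$ of its literals are true, and weight $0$ otherwise. Let $\theta=-p_0$. This target has unit weights. On the encoding of any set with $h$ true literals, it has $s=P(h)$.

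*The trials.* Call $h\in\{0,\dots,K\}$ *bad* if $\operatorname{sign}P(h)\ne\chi(h)$. With $\pi_K$ as in Section A.3, the bad values have total probability at most $\delta$.

Give mass $1$ to encoded XOR samples. For each bad $h$, give mass $\pi_K(h)\rho/\nu$ to the following trial: choose $h$ distinct random variables, encode the set of all $2h$ of their literals, and use the label $\operatorname{sign}P(h)$. This set has exactly $h$ true literals for every secret. The added mass is at most $\delta/\nu=\epsilon$.

*The null case.* Every predictor errs with probability $1/2$ on the XOR samples. Its overall error probability is therefore at least
$$\frac1{2(1+\epsilon)}\ge\frac12-\frac\epsilon2 .$$

*The planted case.* If $h$ is not bad, the label already equals the target with independent noise of rate $\nu$, and no change is needed.

If $h$ is bad, the trials with $h$ true literals have total mass
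$$\pi_K(h)(1+\rho/\nu)=\pi_K(h)(1-\nu)/\nu .$$
Those whose label disagrees with the target have mass $\pi_K(h)(1-\nu)$, which is exactly a fraction $\nu$ of the total. For both kinds of trial and both labels, the set $\Gamma$ of true literals is uniform given $h$. So the noise is independent of $\Gamma$.

The adversary can therefore draw $\Gamma$ and let $\mathbf x_t$ be its encoding. After seeing $y_t$, it draws the false literals from their conditional distribution given $\Gamma$ and $y_t$. Adding them turns on at most $r$ attributes. Each of these involves a false literal and so is irrelevant. A bad $h$ occurs with probability at most $\delta/\nu=\epsilon$.

*Conclusion.* By Lemma 8, an algorithm that reaches error $1/2-\epsilon$ in time $O(n^b)$ gives a distinguisher with running time $O(N^{D(b+2)})$. For fixed $\nu$ and $\epsilon$ we have $D=O(\sqrt K)$. A large enough constant $K$ therefore satisfies $D(b+2)\le\alpha K$, which contradicts the XOR assumption. If $r(n)\to\infty$, this adversary is allowed for all large $n$, which proves the last statement. ∎
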